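# A SHORT PROOF OF SUFFICIENT SECOND-ORDER OPTIMALITY CONDITIONS FOR ELLIPTIC CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Casas, de los Reyes, and Tröltzsch on the distributed control of monotone semilinear elliptic equations in dimension at most three, with pointwise control and state constraints. The theorem assumes the first-order conditions, a strengthened Legendre condition where the control derivative of the Hamiltonian is small, and positivity of the second variation on nonzero critical directions. It asserts quadratic growth in $L^2$ on an $L^\infty$-neighborhood. The proof combines an exact formula for the increment of the cost with one weak limit, normalized in a weighted $L^2$-norm. It needs no differentiability of the control-to-state mapping and no separate treatment of a vanishing weak limit.

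**Key words.** optimal control, semilinear elliptic equations, pointwise state constraints, critical cone, quadratic growth

**AMS subject classifications.** 49K20, 90C48

## 1. Introduction

In this paper, we simplify the proof of the main result of Casas, de los Reyes, and Tröltzsch [4, Theorem 4.1], with no additional hypothesis and with the same conclusion. The result concerns state-constrained distributed control of semilinear elliptic equations in dimension $n\le 3$. It says that, at a stationary control satisfying a Legendre-type condition, positivity of the second variation on the nonzero critical directions implies local quadratic growth of the cost.

The earlier sufficient conditions for pointwise state constraints, in [7] for elliptic and in [12] for parabolic equations, used enlarged cones in the spirit of Maurer and Zowe [11]. The enlargement was removed in [4]. The proof given there rests on the $C^2$ calculus of the control-to-state mapping and on the continuous dependence of adjoint states with measure data. It then examines the weak limit of normalized differences of controls in four steps. Arguments of this kind remain in use for parabolic state constraints; see [5] and [3].

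Short abstract sufficiency theorems are also known. We mention Bonnans and Shapiro [2, Section 3.3], Casas and Tröltzsch [6], and in particular Christof and Wachsmuth [8, Theorem 4.4]. The last of these assumes a second-order expansion, weak lower semicontinuity of the second derivative, and a nondegeneracy condition for weakly null sequences. In an application, these three properties remain to be proved. In the present setting, the second can even fail; see Remark 4.2.

Our proof has two ingredients. The first is an exact identity for $J(u)-J(\bar u)$ that involves only the given adjoint state. After it, Taylor's formula is needed only for functions of one or two real variables. The second is the norm
$$
\|v\|_*^2=\int_\Omega \max\{\bar L_{uu},\omega\}\,v^2\,dx ,
$$
where $\bar L_{uu}$ is the coefficient of $v^2$ in the second variation and $\omega>0$ is the constant in the Legendre condition. If differences of controls are normalized in this norm, the only quadratic term of our estimate that is not weakly continuous equals $1$. A single passage to the limit then shows that the weak limit is critical, is nonzero, and has nonpositive second variation.

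Several of the underlying ideas come from earlier work. The argument by contradiction with a normalized sequence is classical and is the one used in [4]. Our inequality (4.8) is a pointwise form of the estimates (4.19)–(4.20) of that paper. Increment formulas with a fixed adjoint state are traditional in the theory of Pontryagin's principle. For elliptic problems without state constraints, related expansions appear in Bayen, Bonnans, and Silva [1] and in Vexler [14, Section 6], who treats a quadratic cost without a control-to-state mapping. Viewing a quadratic form as a squared norm plus a weakly continuous form goes back to Hestenes [10]. Our contribution is to combine these ideas with the truncated weight above, which makes most of the original argument unnecessary; Remark 4.3 gives the details.

Sections 2 and 3 contain the setting and two short lemmas. Section 4 proves the theorem, together with the $L^2$-local version [4, Theorem 4.3] for a quadratic control cost. Section 5 treats bilateral constraints. We do not discuss the boundary control and parabolic variants in [4].

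## 2. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain with Lipschitz boundary $\Gamma$. Let $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ be uniformly elliptic, with $a_{ij}\in L^\infty(\Omega)$. The state $y_u\in H^1_0(\Omega)\cap C(\bar\Omega)$ of a control $u$ is the weak solution of
$$
Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}
$$
Given a compact set $K\subset\bar\Omega$ and $\alpha,\beta\in L^\infty(\Omega)$ with $\alpha<\beta$ a.e., we consider
$$
(\mathrm P)\quad
\begin{cases}
\min J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx,\\[1mm]
\alpha\le u\le\beta\ \text{ a.e. in }\Omega,\qquad g(x,y_u(x))\le0\ \ \forall x\in K.
\end{cases}
$$
A control satisfying these constraints is called feasible. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$. Subscripts $y$ and $u$ on $f$, $L$, $g$, and $H$ denote partial derivatives. The assumptions are taken from [4].

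**(A1)** $f:\Omega\times\mathbb R\to\mathbb R$ is measurable in $x$ and $C^2$ in $y$, with $f(\cdot,0)\in L^2(\Omega)$ and $f_y\ge0$. On bounded sets of $y$, the functions $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is Lipschitz in $y$, uniformly for a.e. $x$.

**(A2)** $L:\Omega\times\mathbb R^2\to\mathbb R$ is measurable in $x$ and $C^2$ in $(y,u)$, with $L(\cdot,0,0)\in L^1(\Omega)$. On bounded sets of $(y,u)$, the sum $|L_y|+|L_u|$ has a majorant in $L^2(\Omega)$, and $D^2_{(y,u)}L$ is bounded and Lipschitz in $(y,u)$, uniformly for a.e. $x$.

**(A3)** $g:K\times\mathbb R\to\mathbb R$ is $C^2$ in $y$, and $g$, $g_y$, $g_{yy}$ are continuous on $K\times\mathbb R$.

The further assumption of [4] that $g(x,0)<0$ on $K\cap\Gamma$ is not needed. Unique solvability of (2.1) is classical and serves only to define (P). Our proofs use the following textbook facts on linear equations; see [9, Theorems 8.1, 8.3, 8.16, and 8.29]. They apply because $2>n/2$, and they are elementary for $n=1$.

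**THEOREM 2.1.** *Let $a\in L^\infty(\Omega)$, $a\ge0$. For each $h\in L^2(\Omega)$, the equation $Az+az=h$ has a unique weak solution $S_ah\in H^1_0(\Omega)$, and $S_ah\ge0$ if $h\ge0$. The operator $S_a$ is bounded from $L^2(\Omega)$ to $C^{0,\theta}(\bar\Omega)$ for some $\theta>0$, and hence compact from $L^2(\Omega)$ to $C(\bar\Omega)$.*

We fix a feasible control $\bar u$ with state $\bar y$. A bar indicates evaluation along this pair, as in $\bar L_{uu}(x)=L_{uu}(x,\bar y(x),\bar u(x))$. The linearized state of $h\in L^2(\Omega)$ is $z_h=S_{\bar f_y}h$. For any feasible $u$ we write
$$
v=u-\bar u,\qquad w=y_u-\bar y,
$$
and we introduce the pointwise Taylor remainders
$$
\begin{aligned}
r_f&=f(\cdot,y_u)-\bar f-\bar f_yw,\\
r_g&=g(\cdot,y_u)-\bar g-\bar g_yw,\\
r_L&=L(\cdot,y_u,u)-\bar L-\bar L_yw-\bar L_uv.
\end{aligned}
$$

**LEMMA 2.2.** *Under (A1), there is a constant $C$ such that, for every feasible $u$,*
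$$
\|w\|_\infty\le C\|v\|_2,\qquad \|r_f\|_\infty\le C\|v\|_2^2,\qquad w=z_{v-r_f}. \tag{2.2}
$$

*Proof.* Subtracting the state equations gives $Aw+aw=v$, where $a=\int_0^1f_y(\cdot,\bar y+tw)\,dt$ is bounded and nonnegative. The function $\zeta=S_0|v|\ge0$ satisfies
$$
(A+a)(\zeta\pm w)=|v|\pm v+a\zeta\ge0 .
$$
By Theorem 2.1, $|w|\le\zeta\le C\|v\|_2$, where $C$ depends only on $S_0$. In particular, the feasible states are uniformly bounded, so (A1) bounds $|r_f|$ by a fixed multiple of $w^2$. Finally, the difference of the state equations also reads $Aw+\bar f_yw=v-r_f$. □

## 3. First order optimality conditions

The Hamiltonian is $H(x,y,u,\varphi)=L(x,y,u)+\varphi\,[u-f(x,y)]$. Let $\bar\mu$ be a real regular Borel measure on $K$, and let $\bar\varphi\in W_0^{1,s}(\Omega)$ for all $1\le s<n/(n-1)$. By Sobolev's embedding, $\bar\varphi\in L^2(\Omega)$. The first-order conditions of [4] are
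$$
A^*\bar\varphi+\bar f_y\bar\varphi=\bar L_y+\bar g_y\bar\mu\ \text{ in }\Omega,\qquad\bar\varphi=0\ \text{ on }\Gamma, \tag{3.1}
$$
$$
\int_K(z-\bar g)\,d\bar\mu\le0\qquad\forall z\in C(K)\text{ with }z\le0, \tag{3.2}
$$
and, for some $\bar\varepsilon>0$ and a.e. $x\in\Omega$,
$$
H(x,\bar y(x),\bar u(x),\bar\varphi(x))=\min_{\substack{\alpha(x)\le t\le\beta(x)\\ |t-\bar u(x)|\le\bar\varepsilon}}H(x,\bar y(x),t,\bar\varphi(x)). \tag{3.3}
$$
As usual for measure data and bounded measurable coefficients [13], equation (3.1) is understood by transposition:
$$
\int_\Omega\bar\varphi h\,dx=\int_\Omega\bar L_yz_h\,dx+\int_K\bar g_yz_h\,d\bar\mu\qquad\forall h\in L^2(\Omega). \tag{3.4}
$$
This is also the solution used in [4], whose formula (3.11) for the derivative of the Lagrangian is equivalent to (3.4).

Put $\bar H_u=\bar L_u+\bar\varphi\in L^2(\Omega)$, and let $u$ be feasible. Taking a one-sided derivative in (3.3) shows that $\bar H_uv\ge0$ a.e. Together with (3.2) for $z=g(\cdot,y_u)$, this gives
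$$
p(u):=\int_\Omega\bar H_uv\,dx\ge0,\qquad q(u):=\int_K\big(\bar g-g(\cdot,y_u)\big)\,d\bar\mu\ge0. \tag{3.5}
$$

**LEMMA 3.1.** *Under (A1)–(A3) and (3.1), every feasible $u$ satisfies*
$$
J(u)-J(\bar u)=p(u)+q(u)+\int_\Omega(r_L-\bar\varphi r_f)\,dx+\int_Kr_g\,d\bar\mu. \tag{3.6}
$$

*Proof.* Since $w=z_{v-r_f}$, the choice $h=v-r_f$ in (3.4) yields
$$
\int_\Omega\bar L_yw\,dx=\int_\Omega\bar\varphi(v-r_f)\,dx-\int_K\bar g_yw\,d\bar\mu .
$$
Insert this into $J(u)-J(\bar u)=\int_\Omega(\bar L_yw+\bar L_uv+r_L)\,dx$, and use $-\bar g_yw=\bar g-g(\cdot,y_u)+r_g$. □

## 4. Second-order optimality conditions

The critical cone $C_{\bar u}$ consists of all $h\in L^2(\Omega)$ such that
$$
h\ge0\text{ a.e. where }\bar u=\alpha,\qquad h\le0\text{ a.e. where }\bar u=\beta,\qquad\bar H_uh=0\text{ a.e.}, \tag{4.1}
$$
$$
\bar g_y(x)z_h(x)\le0\quad\text{for all }x\in K\text{ with }\bar g(x)=0, \tag{4.2}
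$$
$$
\int_K\bar g_yz_h\,d\bar\mu=0. \tag{4.3}
$$
For $h\in L^2(\Omega)$ and $z\in C(\bar\Omega)$, define
$$
\begin{aligned}
R(h,z)&=\int_\Omega\big[2\bar L_{yu}hz+(\bar L_{yy}-\bar\varphi\bar f_{yy})z^2\big]dx+\int_K\bar g_{yy}z^2\,d\bar\mu,\\
Q(h)&=\int_\Omega\bar L_{uu}h^2\,dx+R(h,z_h).
\end{aligned}
$$
Thus $Q(h)$ is, term by term, the second variation of the Lagrangian, written $\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\bar\mu)h^2$ in [4, (3.15)].

**THEOREM 4.1** (Casas, de los Reyes, and Tröltzsch). *Assume $n\le3$ and (A1)–(A3). Let $\bar u$ be feasible and satisfy (3.1)–(3.3) together with $(\bar\varphi,\bar\mu)$. Suppose that, for some $\omega>0$ and $\tau>0$,*
$$
\bar L_{uu}(x)\ge\omega\quad\text{for a.e. }x\text{ with }|\bar H_u(x)|\le\tau, \tag{4.4}
$$
$$
Q(h)>0\quad\forall h\in C_{\bar u}\setminus\{0\}. \tag{4.5}
$$
*Then there are $\varepsilon>0$ and $\delta>0$ such that*
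$$
J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\quad\text{for all feasible }u\text{ with }\|u-\bar u\|_\infty<\varepsilon. \tag{4.6}
$$

**REMARK 4.2.** Condition (4.4) allows $\bar L_{uu}\le-c<0$ on a set of positive measure where $|\bar H_u|>\tau$. An orthonormal sequence $(h_k)$ supported in such a set satisfies $h_k\rightharpoonup0$ and $\limsup Q(h_k)\le-c$. Hence $Q$ need not be weakly lower semicontinuous. This is why the coefficient $\bar L_{uu}$ is truncated below.

*Proof of Theorem 4.1.* Set
$$
m=\max\{\bar L_{uu},\omega\},\qquad\|h\|_*^2=\int_\Omega mh^2\,dx .
$$
Since $m\in L^\infty(\Omega)$ and $m\ge\omega$, the norm $\|\cdot\|_*$ is equivalent to $\|\cdot\|_2$.

*Step 1: A lower bound for the cost.* Let $u$ be feasible and let $\|v\|_\infty\to0$. Then $\|w\|_\infty\to0$ by (2.2), and Taylor's formula gives
$$
\begin{gathered}
2r_f=(\bar f_{yy}+o(1))w^2,\qquad 2r_g=(\bar g_{yy}+o(1))w^2,\\
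2r_L=\bar L_{uu}v^2+2\bar L_{yu}vw+\bar L_{yy}w^2+o(1)(v^2+w^2).
\end{gathered}
$$
By (A1)–(A3), the terms $o(1)$ are uniform in $x$. We insert these expressions into (3.6). Since $\|w\|_\infty\le C\|v\|_2$, $\bar\varphi$ is integrable, and $\bar\mu$ is finite, we obtain
$$
2[J(u)-J(\bar u)]=2p(u)+2q(u)+\int_\Omega\bar L_{uu}v^2\,dx+R(v,w)+o(\|v\|_2^2). \tag{4.7}
$$
As soon as $\|m-\bar L_{uu}\|_\infty\|v\|_\infty\le\tau$, we have
$$
(m-\bar L_{uu})v^2\le|\bar H_u|\,|v|=\bar H_uv\quad\text{a.e. in }\Omega. \tag{4.8}
$$
Indeed, the left-hand side is at most $\tau|v|$, and by (4.4) it vanishes where $|\bar H_u|\le\tau$. Integrating (4.8) and using $q(u)\ge0$, we get from (4.7)
$$
2[J(u)-J(\bar u)]\ge p(u)+q(u)+\|v\|_*^2+R(v,w)+o(\|v\|_*^2). \tag{4.9}
$$

*Step 2: Passage to the limit.* Suppose that the conclusion is false. Then there are feasible $u_k=\bar u+v_k$ with
$$
0<\|v_k\|_\infty<\frac1k,\qquad 2[J(u_k)-J(\bar u)]<\frac1k\|v_k\|_2^2 .
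$$
Put $w_k=y_{u_k}-\bar y$, $\rho_k=\|v_k\|_*$, and $h_k=v_k/\rho_k$. Then $\rho_k\to0$ and, along a subsequence, $h_k\rightharpoonup h$ in $L^2(\Omega)$ with $\|h\|_*\le1$.

By (2.2), $w_k/\rho_k$ is the linearized state of a function that differs from $h_k$ by $O(\rho_k)$ in $L^\infty(\Omega)$. The compactness in Theorem 2.1 therefore gives $w_k/\rho_k\to z_h$ uniformly. Since $R$ is affine in its first argument, it follows that $R(h_k,w_k/\rho_k)\to R(h,z_h)$. Dividing (4.9) by $\rho_k^2$, we arrive at
$$
\limsup_{k\to\infty}\frac{p(u_k)+q(u_k)}{\rho_k^2}+1+R(h,z_h)\le0. \tag{4.10}
$$

As $p$ and $q$ are nonnegative, (4.10) gives $R(h,z_h)\le-1$. Hence $h\ne0$, and because $\bar L_{uu}\le m$,
$$
Q(h)\le\|h\|_*^2+R(h,z_h)\le0 .
$$

Inequality (4.10) also gives $p(u_k)/\rho_k\to0$ and $q(u_k)/\rho_k\to0$, and this makes $h$ critical. Indeed, the two sign conditions in (4.1) and the condition $\bar H_uh\ge0$ a.e. define a closed convex subset of $L^2(\Omega)$. It contains every $h_k$, and hence $h$. Since
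$$
\int_\Omega\bar H_uh\,dx=\lim_{k\to\infty}\frac{p(u_k)}{\rho_k}=0,
$$
we obtain (4.1). Moreover,
$$
\frac{g(\cdot,y_{u_k})-\bar g}{\rho_k}=\bar g_y\frac{w_k}{\rho_k}+O(\rho_k)\longrightarrow\bar g_yz_h\quad\text{uniformly on }K. \tag{4.11}
$$
The left-hand side is nonpositive where $\bar g=0$, and its $\bar\mu$-integral is $-q(u_k)/\rho_k$, which tends to zero. This proves (4.2) and (4.3).

Thus $h\in C_{\bar u}\setminus\{0\}$ and $Q(h)\le0$, contrary to (4.5). □

**REMARK 4.3.** The following parts of the original proof are no longer needed.

1. The differentiability theorems [4, Theorems 2.4, 2.6, and 2.7], the convergence of perturbed adjoint states used for [4, (4.9)], and the continuity of the Hessian in [4, (4.18)]. Lemmas 2.2 and 3.1 take their place.
2. The separate first-order analysis of the Lagrangian and of $J$ in Steps 1 and 2 of [4]. Both equalities defining the cone follow from the boundedness of the quotient in (4.10).
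3. The splitting of the quadratic form over two subsets of $\Omega$, the semicontinuity estimates on each, and the further limit that excludes $h=0$, in Steps 3 and 4 of [4]. They are replaced by the constant $1$ in (4.10) and the bound $\|h\|_*\le1$.

For a quadratic control cost, the same argument gives an $L^2$-neighborhood, as in [4, Theorem 4.3].

**THEOREM 4.4.** *Assume $n\le3$, (A1)–(A3), and $L(x,y,u)=L_0(x,y)+Nu^2/2$ with $N>0$. If $\bar u$ is feasible and (3.1)–(3.3) and (4.5) hold, then there are $\varepsilon,\delta>0$ such that the inequality in (4.6) holds for all feasible $u$ with $\|u-\bar u\|_2<\varepsilon$.*

*Proof.* Take $\omega=N$. Then $m=\bar L_{uu}=N$, so (4.8) holds for every feasible $u$. In addition, $2r_L=Nv^2+(\bar L_{yy}+o(1))w^2$, and now all terms $o(1)$ in Step 1 tend to zero with $\|w\|_\infty\le C\|v\|_2$. Hence (4.9) holds as $\|v\|_2\to0$. Step 2 then applies with $\|v_k\|_2<1/k$ in place of $\|v_k\|_\infty<1/k$. □

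## 5. Bilateral state constraints

Following [4, Section 5], we replace the state constraint by $g_a\le g(\cdot,y_u)\le g_b$ on $K$, where $g_a,g_b\in C(K)$ and $g_a<g_b$. Condition (3.2) becomes
$$
\int_K(z-\bar g)\,d\bar\mu\le0\qquad\forall z\in C(K)\text{ with }g_a\le z\le g_b. \tag{5.1}
$$
With $K_a=\{\bar g=g_a\}$ and $K_b=\{\bar g=g_b\}$, the cone $C_{\bar u}$ is now defined by (4.1) and
$$
\bar g_yz_h\ge0\text{ on }K_a,\qquad\bar g_yz_h\le0\text{ on }K_b,\qquad\int_K|\bar g_yz_h|\,d|\bar\mu|=0. \tag{5.2}
$$

**THEOREM 5.1.** *Theorems 4.1 and 4.4 hold for the bilateral problem, with (5.1) in place of (3.2) and (5.2) in place of (4.2)–(4.3).*

*Proof.* By (5.1), we still have $q(u)\ge0$ for feasible $u$, so the proof is unchanged up to (4.11). That limit yields the two sign conditions in (5.2) and $\int_K\bar g_yz_h\,d\bar\mu=0$.

If $\psi\in C(K)$ is nonnegative and has support in $K\setminus K_b$, then $z=\bar g+t\psi$ is allowed in (5.1) for small $t>0$, whence $\int_K\psi\,d\bar\mu\le0$. Thus the positive part of $\bar\mu$ is concentrated on $K_b$. In the same way, its negative part is concentrated on $K_a$. Consequently,
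$$
\int_K|\bar g_yz_h|\,d|\bar\mu|=-\int_K\bar g_yz_h\,d\bar\mu=0 .
$$
So $h\in C_{\bar u}$, and the contradiction follows as before. □
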